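\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}(\mathcal{H})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title[Universality of operator valued mixtures]{A direct proof of the universality of operator valued mixtures of kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guella proved that a mixture of scalar kernels against a nonnegative operator valued measure inherits strict positive definiteness, universality, integral strict positive definiteness and their differentiable versions exactly when the total mass of the measure is an injective operator. We obtain all of these statements from one finite covering argument, which constructs the approximating functions. The proof also shows that the measure needs neither a Radon--Nikod\'ym decomposition nor bounded variation. As an application, we remove a trace class hypothesis on radial kernels.
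\end{abstract}

\maketitle
\tableofcontents

\section{\textbf{Introduction}}

Every positive definite kernel determines a reproducing kernel Hilbert space (RKHS) \cite{Ar}, and the usefulness of the kernel in learning theory depends on which functions this space can approximate. Uniform approximation on compact sets leads to the notion of universality \cite{MXZ,SFL}, and simultaneous approximation of derivatives leads to $C^q$-universality \cite{SGS}. When the targets take values in a Hilbert space $\HH$, the kernel takes values in the algebra $\LL$ of bounded operators \cite{CMPY,CDTU}.

An operator valued kernel $K$ has \textbf{scalar valued projections}
$$K_v(x,y):=\langle K(x,y)v,v\rangle,\qquad v\in\HH\setminus\{0\}.$$
All of them may be universal although $K$ is not \cite[Examples 3.5 and 3.6]{G}. The main theorem of Guella \cite{G}, stated there as Theorem 3.7 for continuous kernels and as Theorem 4.10 for differentiable ones, excludes this behaviour for the mixtures
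\begin{equation}\label{mix}
P(x,y)=\int_\Omega p_w(x,y)\,d\Lambda(w).
\end{equation}
Here the $p_w$ are scalar kernels and $\Lambda$ is a nonnegative operator valued measure with a Radon--Nikod\'ym decomposition $d\Lambda=G\,d\lambda$. If all the $p_w$ are universal, then $P$ is universal if and only if all the $P_v$ are, and this happens if and only if $\Lambda(\Omega)$ is injective. The same holds for four related properties. Earlier results cover the case of a single scalar kernel times an operator \cite{CMPY,CDTU} and scalar mixtures of Gaussians \cite{MXZ}.

The proof in \cite{G}, which is the only one we know, is by duality. The Dinculeanu--Singer theorem turns universality into the positivity of a double integral against an $\HH$-valued measure. One then takes a density of this measure, reorders a triple integral, and expands $G(w)^{1/2}$ in an orthonormal basis for almost every $w$. Scalar versions are established first, and the argument is run a second time for derivatives.

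We construct the approximants instead. Suppose for the moment that $\Omega$ is compact, and let $f$ be a scalar target. For a given $w_0$, some combination $g_w=\sum_jc_jp_w(\cdot,y_j)$ is within $\epsilon$ of $f$ at $w=w_0$, and therefore for all $w$ near $w_0$. So $\Omega$ splits into finitely many pieces $B_k$, each served by one combination $g^k_w$. The function
$$x\longmapsto\sum_k\Big(\int_{B_k}g^k_w(x)\,d\Lambda(w)\Big)v$$
belongs to the RKHS of $P$, and it differs from $f(x)\Lambda(\Omega)v$ by the integral of a function bounded by $\epsilon$. Since an injective self-adjoint operator has dense range, this proves universality. The other properties require only a change of seminorm. None of the steps of \cite{G} listed above is needed, and no result of \cite{G} is assumed.

The tools are classical. Gluing local approximations along a finite cover is familiar from the Stone--Weierstrass theorem. The inclusion theorem for RKHS is due to Aronszajn \cite{Ar}, and the RKHS of an integral of kernels is described in \cite{Schw,HT}. Weighted supremum seminorms come from Buck \cite{Buck} and Nachbin \cite{Na}, and a topology of this kind is applied to scalar kernels in \cite{SGS}. What we add is their combination into a single proof of Guella's theorem, under weaker hypotheses.

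Section \ref{defs} fixes the terminology. In Subsection \ref{char} we express each property as an approximation statement. Subsection \ref{family} contains the theorem, and Subsection \ref{euclid} applies it to radial kernels. The proofs are gathered in Section \ref{proofs}, and Appendix \ref{app} supplies the two facts on operator valued measures that they use.

\section{\textbf{Definitions}}\label{defs}

Throughout, $\HH\neq\{0\}$ is a complex Hilbert space, not necessarily separable, and inner products are linear in the first argument. We fix an integer $q\ge0$ and a nonempty Hausdorff space $X$, which is an open subset of $\R^m$ if $q\geq1$. Multi-indices $\alpha,\beta$ always have order at most $q$, so for $q=0$ all derivatives can be ignored.

The spaces $C^q_b(X,\HH)$ and $C^q_0(X,\HH)$ consist of the $C^q$ functions whose derivatives of order at most $q$ are bounded, respectively vanish at infinity. A function of $(x,y)$ is of class $C^{q,q}$ if all partial derivatives of order at most $q$ in each variable exist and are continuous. A \textbf{Radon measure} is a finite nonnegative Borel measure that is inner regular by compact sets. A complex or vector measure is called Radon if its variation is.

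A kernel $K:X\times X\to\LL$ is \textbf{positive definite} if
\begin{equation}\label{pd}
\sum_{i,j=1}^n\langle K(x_i,x_j)v_j,v_i\rangle\ge0
\end{equation}
for all distinct $x_1,\dots,x_n\in X$ and all $v_1,\dots,v_n\in\HH$. Its RKHS $\HH_K$ is a Hilbert space of functions $X\to\HH$ in which the span $H_K$ of the functions $K(\cdot,y)v$ is dense, and
$$\langle F,K(\cdot,y)v\rangle_K=\langle F(y),v\rangle,\qquad F\in\HH_K.$$
Thus the sum in \eqref{pd} equals $\|\sum_jK(\cdot,x_j)v_j\|_K^2$.

We call a positive definite kernel \textbf{regular} if there is a constant $c$ such that, for every $v$, the map $(x,y)\mapsto K(x,y)v$ is of class $C^{q,q}$ and $\|\partial_1^\alpha\partial_2^\beta K(x,y)v\|\le c\|v\|$. Lemma \ref{rkhs} shows that $\HH_K\subset C_b^q(X,\HH)$ for such a kernel.

For locally compact $X$, let $\mathfrak M^q(X,\HH)$ be the set of families $\eta=(\eta_\alpha)$ of $\HH$-valued Radon measures. Each family defines a functional on $C_b^q(X,\HH)$ and an \textbf{energy}:
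\begin{align*}
L_\eta(F)&:=\sum_\alpha\int\langle\partial^\alpha F(x),d\eta_\alpha(x)\rangle,\\
E_K(\eta)&:=\sum_\beta\int\Big\langle\sum_\alpha\int\partial_1^\alpha\partial_2^\beta K(x,y)\,d\eta_\alpha(x),\,d\eta_\beta(y)\Big\rangle.
\end{align*}
As in \cite{G}, the inner integral is defined by $\langle v,\int T\,d\eta_\alpha\rangle=\int\langle Tv,d\eta_\alpha\rangle$. Note that $|L_\eta(F)|\le\sum_\alpha\int\|\partial^\alpha F\|\,d|\eta_\alpha|$.

\begin{defn}\label{props}
We consider three properties of a regular kernel $K$.
\begin{enumerate}
\item[(S)] (For $q=0$.) $K$ is \textbf{strictly positive definite} if the sum in \eqref{pd} vanishes only when all the $v_j$ do.
\item[(U)] $K$ is \textbf{$C^q$-universal} if, on each compact $A\subset X$, every $F\in C^q(X,\HH)$ can be uniformly approximated, together with its derivatives of order at most $q$, by elements of $\HH_K$. For $q=0$ we say \textbf{universal}, and we require this for every function $F$ whose restriction to $A$ is continuous.
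\item[(I)] (For locally compact $X$.) $K$ is \textbf{$C^q$-integrally strictly positive definite} if $E_K(\eta)=0$ implies that $L_\eta$ vanishes on $C^q_0(X,\HH)$.
\end{enumerate}
\end{defn}

For $q=0$, the conclusion in (I) means that $\eta=0$, by the uniqueness part of the Riesz theorem applied to the measures $\langle v,\eta(\cdot)\rangle$. So (I) is then ordinary integral strict positive definiteness, and the definition covers the five properties in \cite[Theorems 3.7 and 4.10]{G}.

\section{\textbf{Mixtures of universal (and related) kernels}}\label{main}

\subsection{\textbf{Characterization by weighted approximation}}\label{char}

We begin with two known facts, which we reprove for completeness. For the first see \cite{Zhou,MG,G}, and for the second see \cite{SFL,SGS,G}.

\begin{lem}\label{rkhs}
Let $K$ be a regular kernel with constant $c$.
\begin{enumerate}
\item[(i)] $\HH_K\subset C^q_b(X,\HH)$, and $\|\partial^\alpha F(x)\|\le\sqrt c\,\|F\|_K$ for $F\in\HH_K$.
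\item[(ii)] If $X$ is locally compact and $\eta\in\mathfrak M^q(X,\HH)$, then $E_K(\eta)$ is the squared norm of the functional $L_\eta$ on $\HH_K$.
\end{enumerate}
\end{lem}

For a bounded weight $\rho:X\to[0,\infty)$, put
$$\|F\|_\rho:=\max_\alpha\sup_{x\in X}\rho(x)\|\partial^\alpha F(x)\|.$$
To each property we attach a class of \textbf{test pairs} $(\rho,F)$:
\begin{enumerate}
\item[(S)] $\rho=\chi_A$ with $A$ finite, and $F:X\to\HH$ is arbitrary;
\item[(U)] $\rho=\chi_A$ with $A$ compact, and $F$ is as in Definition \ref{props}(U);
\item[(I)] $0\le\rho\in C_0(X)$, and $F\in C_0^q(X,\HH)$.
\end{enumerate}
In each class the sets $\{\rho\ge\delta\}$, $\delta>0$, are compact, and the vectors $\rho(x)\partial^\alpha F(x)$ form a totally bounded subset of $\HH$. Moreover, for $e\in\HH$, the pair $(\rho,\langle F(\cdot),e\rangle)$ is a scalar test pair of the same class. We say that $K$ \textbf{approximates} $(\rho,F)$ if
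$$\inf\{\|F-F'\|_\rho:F'\in\HH_K\}=0.$$

\begin{prop}\label{dict}
Fix one of the properties (S), (U), (I). A regular kernel that approximates every test pair of the corresponding class has that property. For scalar kernels the converse also holds.
\end{prop}

\begin{rem}
The criteria of \cite[Theorems 3.3 and 4.9]{G} play no role below, but they can be read off from the proof of Lemma \ref{rkhs}(ii). Assume only that $\HH_K\subset C_0^q(X,\HH)$. The inclusion is continuous by the closed graph theorem, and this is all that the proof uses if $\partial_2^\beta$ is taken weakly. By the Dinculeanu--Singer theorem, the continuous functionals on $C_0(X,\HH)$ are the integrals against $\HH$-valued Radon measures, so those on $C_0^q(X,\HH)$ are the $L_\eta$. Hence $\HH_K$ is dense if and only if $E_K(\eta)>0$ whenever $L_\eta\ne0$ on $C_0^q(X,\HH)$. The case of $C^q(X,\HH)$ and compactly supported $\eta$ is the same. This duality step is the one in \cite{G}.
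\end{rem}

\subsection{\textbf{The family of mixtures}}\label{family}

Let $\Omega$ be a Hausdorff space. By a \textbf{nonnegative operator valued measure} we mean a map $\Lambda:\mathscr B(\Omega)\to\LL$ on the Borel sets such that $\Lambda_v:=\langle\Lambda(\cdot)v,v\rangle$ is a Radon measure for each $v\in\HH$.

Let $p:\Omega\times X\times X\to\C$ be such that every $p_w:=p(w,\cdot,\cdot)$ is a positive definite kernel of class $C^{q,q}$ and every $\partial_1^\alpha\partial_2^\beta p_w(x,y)$ is jointly continuous in $(w,x,y)$. We assume that a Borel function $h:\Omega\to[1,\infty)$ and a constant $M$ satisfy
\begin{equation}\label{dom}
|\partial_1^\alpha\partial_2^\beta p_w(x,y)|\le h(w),\qquad\int_\Omega h\,d\Lambda_v\le M\|v\|^2
\end{equation}
for all values of the variables. In particular each $p_w$ is regular, and Lemma \ref{int} gives a meaning to the integral \eqref{mix}.

\begin{thm}\label{mainthm}
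Under these assumptions, the mixture $P$ in \eqref{mix} satisfies the following.
\begin{enumerate}
\item[(i)] $P$ and all the $P_v$ are regular positive definite kernels, and $P$ may be differentiated under the integral sign. In particular, $P$ is bounded and $\HH_P\subset C_b^q(X,\HH)$.
\item[(ii)] If the variation $|\Lambda|$ is a Radon measure and $\int h\,d|\Lambda|<\infty$, then $P$ is of class $C^{q,q}$ for the operator norm.
\item[(iii)] Fix one of the properties (S), (U), (I), and suppose that every $p_w$ has it. Then the following are equivalent:
\begin{enumerate}
\item[(a)] $P$ has the property;
\item[(b)] $P_v$ has the property for every $v\neq0$;
\item[(c)] $\langle\Lambda(\Omega)v,v\rangle>0$, that is, $\Lambda_v\neq0$, for every $v\ne0$.
\end{enumerate}
\end{enumerate}
\end{thm}

In \cite{G} the variation $|\Lambda|$ is always a Radon measure, and then $\Lambda_v\le\|v\|^2|\Lambda|$. Theorem 3.7 of \cite{G} is therefore the case of $q=0$ and constant $h$. Theorem 4.10 of \cite{G} assumes a $|\Lambda|$-integrable bound $h_0$ on the derivatives of $p_w$, and it follows on taking $h=1+|h_0|$. In both cases we may take $M=\int h\,d|\Lambda|$, and part (ii) applies.

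The covering argument of the Introduction is the content of the next lemma.

\begin{lem}\label{glue}
Let $(\rho,f)$ be a scalar test pair that every $p_w$ approximates, and let $C\subset\Omega$ be a compact set on which $h$ is bounded. Then $P$ approximates $(\rho,f(\cdot)\Lambda(C)v)$ for every $v\in\HH$.
\end{lem}

\subsection{\textbf{Radial kernels on Euclidean spaces}}\label{euclid}

Here $q=0$. In \cite[Theorem 3.9]{G}, the equivalence of (S), (U) and the last condition below is proved when $\Phi(0)$ is of trace class. That assumption serves to produce a Radon--Nikod\'ym decomposition, so we can drop it.

\begin{cor}\label{radial}
Let $\Phi:[0,\infty)\to\LL$. Suppose that each function $\Phi_v(t):=\langle\Phi(t)v,v\rangle$ is continuous and that $\Phi_v(\|x-y\|)$ is positive definite on every Euclidean space. Then $K(x,y):=\Phi(\|x-y\|)$ is a regular kernel on $\R^m$, and each of (S), (U), (I) holds if and only if $\Phi_v$ is nonconstant for every $v\ne0$.
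\end{cor}

For instance, $e^{-\|x-y\|^2T}$ has all three properties whenever $T$ is an injective nonnegative self-adjoint operator, bounded or not. Its mixing measure is the spectral measure of $T$, which has infinite variation if the spectrum of $T$ is infinite.

\section{\textbf{Proofs}}\label{proofs}

\subsection{\textbf{Subsection \ref{char}}}

\begin{proof}[\textbf{Proof of Lemma \ref{rkhs}}]
(i) Let $\Delta^\alpha$ be the iterated difference quotient of order $\alpha$ with a small step $t$. A difference quotient is an average of the corresponding derivative, so the reproducing property gives
$$|\langle\Delta^\alpha F(x),v\rangle|^2\le\|F\|_K^2\,\langle\Delta_1^\alpha\Delta_2^\alpha K(x,x)v,v\rangle\le c\,\|F\|_K^2\|v\|^2.$$
Elements of $H_K$ are of class $C^q$, and for them the estimate follows as $t\to0$. A sequence in $H_K$ that converges to $F\in\HH_K$ is thus Cauchy in the Banach space $C_b^q(X,\HH)$. Its pointwise limit is $F$, which proves (i).

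(ii) By (i), the functionals $L_\eta$ and $F\mapsto\langle\partial^\beta F(y),v\rangle$ are continuous on $\HH_K$. Let $K_\eta$ and $D$ be the elements that represent them. Testing $D$ against $K(\cdot,x)u$ gives $\langle u,D(x)\rangle=\partial_y^\beta\langle u,K(x,y)v\rangle$, so $D=\partial_2^\beta K(\cdot,y)v$. Hence
$$\langle v,\partial^\beta K_\eta(y)\rangle=\langle D,K_\eta\rangle_K=L_\eta(D)=\sum_\alpha\int\langle\partial_1^\alpha\partial_2^\beta K(x,y)v,d\eta_\alpha(x)\rangle.$$
So the inner sum in the definition of $E_K(\eta)$ is $\partial^\beta K_\eta(y)$, and $E_K(\eta)=L_\eta(K_\eta)=\|K_\eta\|_K^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{dict}}]
For (U) both directions are the definition. For (S), a vector $(v_j)\in\HH^n$ is orthogonal to all the vectors $(F(x_j))$, $F\in\HH_K$, exactly when $\sum_jK(\cdot,x_j)v_j=0$, that is, when the sum in \eqref{pd} vanishes. This gives both directions.

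For (I), suppose that $K$ approximates all test pairs and that $E_K(\eta)=0$. Then $L_\eta$ vanishes on $\HH_K$. Put $\mu=\sum_\alpha|\eta_\alpha|$. Choose compact sets $A_n$ with $\mu(X\setminus A_n)\le4^{-n}$ and functions $\varphi_n\in C_c(X)$ with $\chi_{A_n}\le\varphi_n\le1$. The weight $\rho=\sum_{n\ge1}2^{-n}\varphi_n\in C_0(X)$ satisfies $\mu\{\rho<2^{-n}\}\le4^{-n}$, so $\int\rho^{-1}d\mu<\infty$. Since $|L_\eta(F)|\le\|F\|_\rho\int\rho^{-1}d\mu$, the functional $L_\eta$ also vanishes on $C_0^q(X,\HH)$.

Conversely, suppose that a scalar kernel $K$ does not approximate a test pair $(\rho,f)$ of class (I). The map $g\mapsto(\rho\,\partial^\alpha g)_\alpha$ sends $C_b^q(X)$ into a finite product of copies of $C_0(X)$, and the image of $f$ lies outside the closure of the image of $\HH_K$. The Hahn--Banach and Riesz theorems give complex Radon measures $\nu_\alpha$ such that $g\mapsto\sum_\alpha\int\rho\,\partial^\alpha g\,d\nu_\alpha$ vanishes on $\HH_K$ but not at $f$. This functional is $L_\eta$ with $d\eta_\alpha=\rho\,d\overline{\nu_\alpha}$. So $E_K(\eta)=0$, and (I) fails.
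\end{proof}

\subsection{\textbf{Subsection \ref{family}}}

For a Borel set $B\subset\Omega$, write $P^B(x,y):=\int_Bp_w(x,y)\,d\Lambda(w)$.

\begin{proof}[\textbf{Proof of Theorem \ref{mainthm}(i) and (ii)}]
With the densities of Lemma \ref{int}(i), the sum \eqref{pd} for $P$ equals
$$\int_\Omega\sum_{i,j}p_w(x_i,x_j)\,a_{ij}(w)\,d\lambda(w),$$
which is nonnegative by the Schur product theorem.

Regularity is checked as in \cite{G}. The operators $\int\partial_1^\alpha\partial_2^\beta p_w(x,y)\,d\Lambda(w)$ have norm at most $M$ by \eqref{est}. Let $\phi(w)$ be either the increment of $\partial_1^\alpha\partial_2^\beta p_w$ from $(x,y)$ to $(x',y')$, or the difference between this derivative and a difference quotient of a preceding derivative that converges to it. In both cases $|\phi|\le2h$. If $\mu$ is a Radon measure with $\int h\,d\mu<\infty$, then $\int|\phi|\,d\mu\to0$. For difference quotients this is dominated convergence. For increments, take a compact $C$ with $\int_{\Omega\setminus C}h\,d\mu$ small, and note that $\phi\to0$ uniformly on $C$ as $(x',y')\to(x,y)$.

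Taking $\mu=\Lambda_v$ and using \eqref{est} proves (i) for $P$, and hence for $P_v$. Taking $\mu=|\Lambda|$ makes the convergence uniform over $\|v\|\le1$, which proves (ii).
\end{proof}

Part (i) applies equally to $P^B$ and to $P-P^B=P^{\Omega\setminus B}$. Aronszajn's inclusion theorem then gives
\begin{equation}\label{incl}
\HH_{P^B}\subset\HH_P.
\end{equation}
Indeed, for $F\in\HH_{P^B}$ we have
$$\Big|\sum_j\langle v_j,F(x_j)\rangle\Big|\le\|F\|_{P^B}\Big\|\sum_jP^B(\cdot,x_j)v_j\Big\|_{P^B}\le\|F\|_{P^B}\Big\|\sum_jP(\cdot,x_j)v_j\Big\|_P.$$
So $P(\cdot,x)v\mapsto\langle v,F(x)\rangle$ extends to a continuous functional on $\HH_P$, and the element representing it is the function $F$.

\begin{proof}[\textbf{Proof of Lemma \ref{glue}}]
Fix $\epsilon>0$. Each finite list of scalars $c_j$ and points $y_j$ defines a family $g_w=\sum_jc_jp_w(\cdot,y_j)$, and $w\mapsto g_w$ is continuous on $C$ for the seminorm $\|\cdot\|_\rho$. Indeed, on the compact set $\{\rho\ge\delta\}$ joint continuity gives $\partial^\alpha g_w\to\partial^\alpha g_{w_0}$ uniformly as $w\to w_0$, while off this set $\rho|\partial^\alpha g_w|\le\delta\sum_j|c_j|\sup_Ch$.

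Thus the sets $\{w\in C:\|g_w-f\|_\rho<\epsilon\}$, one for each list, are open in $C$. They cover $C$, because $p_w$ approximates $(\rho,f)$ and, by Lemma \ref{rkhs}(i), $H_{p_w}$ is $\|\cdot\|_\rho$-dense in $\HH_{p_w}$. A finite subcover yields a Borel partition $B_1,\dots,B_n$ of $C$ and families $g^k_w=\sum_jc_{kj}p_w(\cdot,y_{kj})$ such that $\|g^k_w-f\|_\rho<\epsilon$ for $w\in B_k$. By \eqref{incl},
$$F:=\sum_{k,j}c_{kj}P^{B_k}(\cdot,y_{kj})v\in\HH_P.$$
For all $x$ and $\alpha$,
$$\rho(x)\,\partial^\alpha\big(F-f\Lambda(C)v\big)(x)=\Big(\int_\Omega\sum_k\chi_{B_k}(w)\,\rho(x)\,\partial^\alpha(g^k_w-f)(x)\,d\Lambda(w)\Big)v.$$
The integrand has modulus at most $\epsilon\le\epsilon h$, so \eqref{est} gives $\|F-f\Lambda(C)v\|_\rho\le\epsilon M\|v\|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{mainthm}(iii)}]
Assume (c). Let $V$ be the span of the vectors $\Lambda(C)v$, with $C$ and $v$ as in Lemma \ref{glue}. If $u\perp V$, then $\Lambda_u$ vanishes on all compact subsets of each set $\{h\le n\}$. By inner regularity $\Lambda_u=0$, so $u=0$. Hence $V$ is dense.

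Let $(\rho,F)$ be a test pair and let $\epsilon>0$. The vectors $\rho(x)\partial^\alpha F(x)$ form a totally bounded set, so they all lie within $\epsilon$ of a finite dimensional subspace of $V$. If $e_1,\dots,e_N$ is an orthonormal basis of that subspace and $f_j=\langle F(\cdot),e_j\rangle$, then
$$\Big\|F-\sum_jf_je_j\Big\|_\rho\le\epsilon.$$
Every $p_w$ approximates $(\rho,f_j)$ by Proposition \ref{dict}, so $P$ approximates $(\rho,f_je_j)$ by Lemma \ref{glue} and linearity. Therefore $P$ approximates $(\rho,F)$, and (a) follows from Proposition \ref{dict}. Applying this implication to the scalar measure $\Lambda_v$ gives (b).

If (c) fails, choose $v\neq0$ with $\Lambda_v=0$. Then $P_v=0$, which has none of the three properties. Also $\|P(\cdot,x)v\|_P^2=P_v(x,x)=0$, so $P$ fails (S) and all elements of $\HH_P$ take values in $v^\perp$. The constant function $v$ then violates (U), and the family whose only nonzero component is $\eta_0=v\delta_x$ violates (I).
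\end{proof}

\subsection{\textbf{Subsection \ref{euclid}}}

\begin{proof}[\textbf{Proof of Corollary \ref{radial}}]
By Schoenberg's theorem \cite{Sch}, the hypothesis on $\Phi_v$ means that $\Phi_v(t)=\int_{[0,\infty)}e^{-rt^2}d\Lambda_v(r)$ for a finite nonnegative measure $\Lambda_v$. Polarization represents $\langle\Phi(t)v,u\rangle$ by a complex measure, which is sesquilinear in $(v,u)$ because the Laplace transform is injective. Since $0\le\Lambda_v(B)\le\|\Phi(0)\|\|v\|^2$, these measures come from a nonnegative operator valued measure $\Lambda$. So $K$ is regular by Theorem \ref{mainthm}(i), and $K=\Lambda(\{0\})+P$, where $P$ is the mixture over $(0,\infty)$.

The Gaussian kernels $e^{-r\|x-y\|^2}$, $r>0$, have (S), (U) and (I) \cite{MXZ,SFL}. If $\Phi_v$ is nonconstant for every $v\ne0$, then $\Lambda_v((0,\infty))>0$ for these $v$, so $P$ has all three properties. They pass to $K$, because $\HH_P\subset\HH_K$ and because the sums \eqref{pd} and the energies of $K$ dominate those of $P$.

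If $\Phi_v$ is constant for some $v\neq0$, then $\|K(\cdot,x)v-K(\cdot,y)v\|_K=0$ for all $x,y$. So $\langle F(\cdot),v\rangle$ is constant for every $F\in\HH_K$, the measure $v(\delta_x-\delta_y)$ has zero energy, and all three properties fail.
\end{proof}

\appendix
\section{\textbf{Integrals against operator valued measures}}\label{app}

The following facts are standard and involve only scalar measures. The integral in (ii) agrees with the one in \cite{G} whenever both are defined, since the two have the same matrix coefficients.

\begin{lem}\label{int}
Let $\Lambda$ be a nonnegative operator valued measure, and let $h\geq1$ be a Borel function with $\int h\,d\Lambda_v\le M\|v\|^2$ for all $v$.
\begin{enumerate}
\item[(i)] For $v_1,\dots,v_n\in\HH$, the complex measures $\langle\Lambda(\cdot)v_j,v_i\rangle$ have densities $a_{ij}$ with respect to $\lambda=\sum_i\Lambda_{v_i}$, and the matrix $[a_{ij}(w)]$ is positive semidefinite for $\lambda$-almost every $w$.
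\item[(ii)] If $\phi$ is a Borel function with $|\phi|\le ch$, then the form $(v,u)\mapsto\int\phi\,d\langle\Lambda v,u\rangle$ defines an operator $\int\phi\,d\Lambda\in\LL$, and
\begin{equation}\label{est}
\Big\|\Big(\int\phi\,d\Lambda\Big)v\Big\|^2\le cM\int|\phi|\,d\Lambda_v\le c^2M^2\|v\|^2.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
(i) The set functions are complex measures by polarization. They are absolutely continuous because $|\langle\Lambda(B)v_j,v_i\rangle|^2\le\Lambda_{v_i}(B)\Lambda_{v_j}(B)$. For $z\in\C^n$, the function $\sum_{i,j}\overline{z_i}z_ja_{ij}$ is the density of $\Lambda_{\sum_jz_jv_j}$, so it is nonnegative almost everywhere. It suffices to test a countable dense set of vectors $z$.

(ii) Apply (i) with $v_1=u$ and $v_2=v$. Then $|a_{12}|^2\le a_{11}a_{22}$ almost everywhere, and the Cauchy--Schwarz inequality gives
$$\Big(\int|\phi\,a_{12}|\,d\lambda\Big)^2\le\int|\phi|\,d\Lambda_u\int|\phi|\,d\Lambda_v\le cM\|u\|^2\int|\phi|\,d\Lambda_v.$$
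So the form is well defined and bounded, and taking the supremum over $\|u\|\le1$ yields \eqref{est}.
\end{proof}

\end{document}
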